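\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\cS{{\mathcal S}}
\def\cK{{\mathcal K}}
\def\cT{{\mathcal T}}
\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\NN{{\mathbb N}}
\def\AAA{{\mathbf A}}
\def\GGG{{\mathbf G}}
\def\PPP{{\mathbf P}}
\def\WWW{{\mathbf W}}
\def\ZZZ{{\mathbf Z}}
\def\fB{{\mathfrak B}}
\def\fC{{\mathfrak C}}
\def\fD{{\mathfrak D}}

\title[A short convergence proof for approximate value iteration]
{A short convergence proof for approximate value iteration under convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof that the fixed points of Yee's modified
Bellman operators converge to the value function uniformly on compact
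sets. The fixed points are convex and share a bound, so they have cluster
points, and each cluster point solves the Bellman equation. All
disturbance samplings are treated together, and the function approximation
need not be monotone. The theorem is false as originally stated. It is
proved here with its stability assumption corrected, and examples show
that no part of the correction can be omitted.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Compactness, Convexity, Markov decision
processes, Value iteration

\section{Introduction}

A discounted Markov decision process over an infinite horizon is solved by
the fixed point of its Bellman operator
$$
(\cT v)(x)=\max_{a\in\AAA}\bigl(r(x,a)+\beta\cK^a v(x)\bigr),
$$
and the general theory can be found in \cite{puterman,br}. On an
uncountable state space this operator can rarely be evaluated. For convex
problems, Yee \cite{yee} builds on the finite horizon methods of
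\cite{hinz,yeefinite}. The transition operator $\cK^a$ is replaced by an
$n$-point sampling, and the resulting functions are approximated on an
$m$-point grid. The main result, \cite[Theorem 6]{yee}, asserts that the
new fixed points converge to the value function uniformly on compact sets.
Its proof imports one lemma for each of three samplings from
\cite{yeefinite}, shows by induction that each iterate converges, and then
exchanges the limit in the number of iterations with the limit in $(m,n)$.

This paper works with the fixed points alone, in two steps:
\begin{itemize}
\item The fixed points are convex and share a bound, so every subsequence
has a cluster point.
\item One passage to the limit shows that a cluster point solves the
Bellman equation, whose solution is unique.
\end{itemize}
This removes the induction and the exchange of limits. It also removes the
need for convergence in the weighted norm, which \cite[Lemma 2]{yee}
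incorrectly infers from convergence on compact sets (consider $(z-n)^+$
with weight $1+|z|$). One argument covers the three samplings, and no
result of \cite{yeefinite,yee} is used.

The statement itself needs a repair, because it is false under the
assumptions as printed. The last inequality of \cite[Assumption 6]{yee} is
replaced below by a uniform bound on the operator norm of the
approximation, together with a condition that holds for any scheme
computed on a finite grid. With this repair the whole conclusion is
proved, for unbounded rewards, for all three samplings and without
monotonicity.

Combining compactness with uniqueness is a classical way to prove
convergence of fixed points; compare \cite{nadler}. The closest use of it
is by Keehan and Royset \cite[Lemma 2 and Theorem 2]{kr}, who study
epi-convergence of Bellman fixed points. They assume equi-semicontinuity
and have no grid approximation of the expected value function. Weak
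convergence of transition laws is used in \cite{langen,ky}, and a norm
bound on the approximation is the basis of \cite{stachurski,ps}. The
contribution here is the short route to Yee's theorem, its correction, and
the treatment of non-monotone schemes.

Sections \ref{secSetting} and \ref{secIteration} give the setting and the
modified operator. Section \ref{secConvergence} contains the proof.
Section \ref{secOther} applies it to other samplings and schemes, Section
\ref{secExamples} shows that the repair is needed, and Section
\ref{secFinal} concludes.

\section{Problem setting}\label{secSetting}

The setting and Assumptions \ref{a1}--\ref{a5} are those of \cite{yee},
with the same numbering. A state is a pair $(p,z)$, where $p$ lies in a
finite set $\PPP$ and $z$ in an open convex set $\ZZZ\subseteq\RR^d$. An
action $a$ from a finite set $\AAA$ earns the reward $r(p,z,a)$, moves $p$
to $p'$ with probability $\alpha^a_{p,p'}$, and moves $z$ to $f(W^a,z)$.
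Here $W^a$ is an integrable random variable in $\WWW\subseteq\RR^{d'}$ and
$f:\WWW\times\ZZZ\to\ZZZ$ is measurable. For $0<\beta<1$, put
$$
\cK^av(p,z)=\sum_{p'\in\PPP}\alpha^a_{p,p'}\EE[v(p',f(W^a,z))],\qquad
\cT v(p,z)=\max_{a\in\AAA}\bigl(r(p,z,a)+\beta\cK^av(p,z)\bigr).
$$

\begin{assumption}\label{a1}
There are a continuous $b:\PPP\times\ZZZ\to(0,\infty)$ and constants
$c_r,c_b$ with $\beta c_b<1$ such that $|r(\cdot,\cdot,a)|\le c_rb$ and
$\cK^ab\le c_bb$ for all $a$.
\end{assumption}

Let $\fB_b$ be the Banach space of measurable functions with
$\|v\|_b=\sup|v|/b<\infty$. The operator $\cT$ contracts $\fB_b$ with
modulus $\beta c_b$, and its unique fixed point $v^*$ is the value
function \cite[Section 7.3]{br}. Let $\fC_b$ be the closed subset of
$\fB_b$ formed by the functions that are convex in $z$ for every $p$.
These functions are continuous because $\ZZZ$ is open.

\begin{assumption}\label{a2}
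The reward is convex in $z$, and each $\cK^a$ preserves convexity in $z$.
\end{assumption}

\begin{assumption}\label{a3}
For each $z$, the map $w\mapsto f(w,z)$ is continuous.
\end{assumption}

\section{Modified value iteration}\label{secIteration}

A sampling of $W^a$ consists of $n$ points of $\WWW$ with probability
weights. Let $W^{a,(n)}$ be a random variable with this discrete law, and
define $\cK^{a,(n)}$ by putting $W^{a,(n)}$ in place of $W^a$ in $\cK^a$.

\begin{assumption}\label{a4}
Each $\cK^{a,(n)}$ preserves convexity in $z$.
\end{assumption}

Let $\GGG^{(1)}\subset\GGG^{(2)}\subset\cdots$ be finite grids whose union
$\GGG$ is dense in $\ZZZ$. Write $\cS_m$ for the approximation scheme
attached to $\GGG^{(m)}$, and $\fD$ for the vector space of differences of
real-valued convex functions on $\ZZZ$.

\begin{assumption}\label{a5}
Each $\cS_m$ is linear on $\fD$ and preserves convexity. For convex $h$
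and $z\in\GGG$, $\cS_mh(z)\to h(z)$ as $m\to\infty$.
\end{assumption}

With $\cS_m$ acting in the variable $z$, the modified Bellman operator is
$$
\cT^{(m,n)}v(p,z)=\max_{a\in\AAA}
\bigl(\cS_mr(p,z,a)+\beta\cS_m\cK^{a,(n)}v(p,z)\bigr).
$$

\begin{assumption}\label{a6}
There is a constant $\lambda$ with $q:=\beta c_b\lambda<1$ such that, for
all $m,n,p,a$:
\begin{itemize}
\item[(i)] $|\cS_mr(\cdot,\cdot,a)|\le c_rb$ and $\cK^{a,(n)}b\le c_bb$;
\item[(ii)] if $g\in\fD$ and $|g|\le b(p,\cdot)$, then
$|\cS_mg|\le\lambda b(p,\cdot)$;
\item[(iii)] for $z\in\GGG$, the number $\cS_mg(z)$ depends only on the
restriction of $g$ to a compact subset of $\ZZZ$, which may vary with $m$
and $z$.
\end{itemize}
\end{assumption}

Part (i) is unchanged from \cite{yee}. Parts (ii) and (iii) replace the
condition $\beta c_b\|\cS_mb\|_b\le1$. The contraction proof in
\cite[Theorem 4]{yee} tacitly uses $\|\cS_mb\|_b$ as a bound for the
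operator norm of $\cS_m$, which is valid for monotone schemes. For such
schemes, (ii) holds whenever $\beta c_b\sup_m\|\cS_mb\|_b<1$, and (iii) is
not needed (Section \ref{secOther}). Part (iii) holds for any scheme that
uses only values or derivatives at finitely many points.

\begin{lemma}\label{lemFixed}
The operator $\cT^{(m,n)}$ has a unique fixed point $v^{(m,n),*}$ in
$\fC_b$, and $\|v^{(m,n),*}\|_b\le M:=c_r/(1-q)$.
\end{lemma}

\begin{proof}
Sums and finite maxima of convex functions are convex, so $\cT^{(m,n)}$
preserves convexity. For $v,v'\in\fC_b$, part (i) gives
$|\cK^{a,(n)}(v-v')|\le c_b\|v-v'\|_b\,b$, and then (ii) gives
$$
\|\cT^{(m,n)}v-\cT^{(m,n)}v'\|_b\le q\|v-v'\|_b .
$$
Also $\|\cT^{(m,n)}0\|_b\le c_r$. Banach's theorem applies on $\fC_b$, and
the fixed point $v$ satisfies $\|v\|_b\le c_r+q\|v\|_b$.
\end{proof}

\section{Convergence}\label{secConvergence}

The proof draws on the following classical facts.

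\begin{lemma}\label{lemClassical}\leavevmode
\begin{itemize}
\item[(a)] A pointwise bounded sequence of convex functions on $\ZZZ$ has
a subsequence that converges to a convex function uniformly on compact
sets. If a sequence of convex functions has finite limits on a dense set,
then the whole sequence converges in this sense.
\item[(b)] Let $Y_j\to Y$ in distribution in $\WWW$, and let measurable
real functions satisfy $g_j(w_j)\to g(w)$ whenever $w_j\to w$ in $\WWW$.
If $(g_j(Y_j))_j$ is uniformly integrable, then
$\EE[g_j(Y_j)]\to\EE[g(Y)]$.
\item[(c)] A function on $\ZZZ$ that is locally a difference of convex
functions, such as a smooth function, belongs to $\fD$. The space $\fD$ is
closed under products.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), see \cite[Theorems 10.8 and 10.9]{rockafellar}. For (b), see
\cite[Theorems 5.4 and 5.5]{billingsley}. Part (c) is from \cite{hartman};
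see also the introduction of \cite{vz}.
\end{proof}

Throughout, $(m_j)$ and $(n_j)$ are sequences of natural numbers tending
to infinity.

\subsection{Disturbance sampling}

The three samplings of \cite[Lemmas 3--5]{yee} are listed below. In the
last two, $\WWW$ is partitioned into $n$ cells, each weighted by the
probability that it contains $W^a$.
\begin{itemize}
\item[(S1)] \emph{Monte Carlo.} The set $\WWW$ is compact, and the points
are $n$ independent copies of $W^a$ with equal weights. Expectations over
$W^{a,(n)}$ are taken with the sample held fixed.
\item[(S2)] \emph{Fine partitions.} The set $\WWW$ is compact, one point
is chosen in each cell, and the largest cell diameter $\delta^{(n)}$ tends
to zero.
\item[(S3)] \emph{Local averages.} Here
$W^{a,(n)}=\EE[W^a\mid\sigma^{(n)}_a]$, where $\sigma_a^{(n)}$ records the
cell containing $W^a$ and these sigma-algebras increase to $\sigma(W^a)$.
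\end{itemize}
That the sigma-algebras increase is implicit in \cite{yee}, which relies
on L\'evy's upward theorem through \cite[Theorem 5]{yeefinite}. As in
\cite[Lemma 5]{yee}, sampling (S3) carries a condition on the functions
$v_j$ to which it is applied:
\begin{equation}\label{ui}
\bigl(v_j(p',f(W^{a,(n_j)},z))\bigr)_{j\in\NN}
\text{ is uniformly integrable.}
\end{equation}
It is required here only for $z\in\GGG$ and for those $a,p'$ with
$\alpha^a_{p,p'}>0$ for some $p$.

\begin{lemma}\label{lemSampling}
Let $v_j,u\in\fC_b$ with $v_j\to u$ uniformly on compact sets. Under (S1),
(S2), or (S3) with \eqref{ui}, $\cK^{a,(n_j)}v_j\to\cK^au$ uniformly on
compact sets. Under (S1) this holds outside a single null set, which does
not depend on $(n_j)$, $(v_j)$ or $u$.
\end{lemma}

\begin{proof}
In each case $W^{a,(n)}\to W^a$ in distribution. For (S1), Hoeffding's
inequality and the Borel--Cantelli lemma give almost sure convergence of
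the sample means of every function in a countable dense subset of
$C(\WWW)$. For (S2), the point chosen in the cell of $W^a$ is within
$\delta^{(n)}$ of $W^a$. For (S3), apply L\'evy's upward theorem.

Condition \eqref{ui} also holds under (S1) and (S2), since the $v_j$ are
uniformly bounded on the compact set $\PPP\times f(\WWW,z)$. By Assumption
\ref{a3}, $v_j(p',f(w_j,z))\to u(p',f(w,z))$ whenever $w_j\to w$. So Lemma
\ref{lemClassical}(b) gives $\cK^{a,(n_j)}v_j\to\cK^au$ on
$\PPP\times\GGG$. All these functions are convex in $z$, and Lemma
\ref{lemClassical}(a) completes the proof.
\end{proof}

\subsection{Function approximation}

Assumption \ref{a5} concerns a fixed function, and the next lemma lets the
function vary. This step is asserted in \cite[Lemma 8]{yee}, but it does
not follow from Assumption \ref{a5} alone. The proof uses the gliding hump
familiar from the uniform boundedness principle.

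\begin{lemma}\label{lemScheme}
If convex functions $h_j$ converge to $h$ uniformly on compact sets, then
$\cS_{m_j}h_j(z)\to h(z)$ for all $z\in\GGG$.
\end{lemma}

\begin{proof}
Fix $z\in\GGG$ and write $\phi_m(g)=\cS_mg(z)$. By Assumption
\ref{a6}(iii), there are compact sets $C_m$ such that $\phi_m(g)=0$
whenever $g\in\fD$ vanishes on $C_m$.

One compact set $C$ serves for all $m$. Suppose not, and take increasing
compact sets $E_k\subset\ZZZ$ whose interiors cover $\ZZZ$. Successively
choose $m_k$ and $g_k\in\fD$ such that $g_k$ vanishes on
$E_k\cup C_{m_1}\cup\dots\cup C_{m_{k-1}}$ and $\phi_{m_k}(g_k)\ne0$, and
rescale $g_k$ so that $\phi_{m_k}(g_1+\dots+g_k)=k$. The sum
$g=\sum_kg_k$ is locally finite, so $g\in\fD$ by Lemma
\ref{lemClassical}(c). The terms after $g_k$ vanish on $C_{m_k}$, so
$\phi_{m_k}(g)=k$. This contradicts $\phi_m(g)\to g(z)$.

Now take a smooth $\chi$ with compact support in $\ZZZ$ and $\chi=1$ on
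$C$, and fix $p$. Then $\chi(h_j-h)\in\fD$, and
$|\chi(h_j-h)|\le\varepsilon_jb(p,\cdot)$ with $\varepsilon_j\to0$. By
Assumption \ref{a6}(ii),
$$
|\phi_{m_j}(h_j)-\phi_{m_j}(h)|=|\phi_{m_j}(\chi(h_j-h))|
\le\lambda\varepsilon_jb(p,z)\to0 .
$$
Finally, $\phi_{m_j}(h)\to h(z)$ by Assumption \ref{a5}.
\end{proof}

\subsection{Convergence of fixed points}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a6} hold, let $m_j,n_j\to\infty$, and put
$v_j=v^{(m_j,n_j),*}$. Under (S1), (S2), or (S3) with \eqref{ui}, $v_j$
converges to the value function $v^*$ uniformly on compact sets. Under
(S1) the convergence is almost sure.
\end{theorem}

\begin{proof}
By Lemma \ref{lemFixed}, the $v_j$ are convex in $z$ and $|v_j|\le Mb$. By
Lemma \ref{lemClassical}(a), every subsequence has a further subsequence
that converges uniformly on compact sets to some $u\in\fC_b$. It suffices
to show that $u=v^*$. Along this subsequence, Lemmas \ref{lemSampling} and
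\ref{lemScheme} allow passage to the limit in
$$
v_j(p,z)=\max_{a\in\AAA}
\bigl(\cS_{m_j}r(p,z,a)+\beta\cS_{m_j}\cK^{a,(n_j)}v_j(p,z)\bigr),
\qquad p\in\PPP,\ z\in\GGG.
$$
Thus $u=\cT u$ on $\PPP\times\GGG$. Both sides are convex in $z$, hence
continuous, so $u=\cT u$ everywhere. The only fixed point of $\cT$ in
$\fB_b$ is $v^*$.
\end{proof}

The index sequences $(m_n,n)$ and $(m,n_m)$ give the two limits of
\cite[Theorem 6]{yee}.

The proof in \cite{yee} needs \eqref{ui} for the iterates
$v_{j,i}=[\cT^{(m_j,n_j)}]^iv_0$ of some $v_0\in\fC_b$, for every fixed
$i$. That implies the condition used here. Indeed,
$\|v_j-v_{j,i}\|_b\le q^i(M+\|v_0\|_b)$, and so
$$
\alpha^a_{p,p'}\,\EE\bigl|(v_j-v_{j,i})(p',f(W^{a,(n_j)},z))\bigr|
\le q^i(M+\|v_0\|_b)\,c_b\,b(p,z).
$$
A sequence that is uniformly approximated in $L^1$ by uniformly integrable
sequences is itself uniformly integrable.

\section{Other samplings and schemes}\label{secOther}

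Lemma \ref{lemSampling} uses the particular sampling only to obtain
convergence in distribution and \eqref{ui}. With the standing assumptions
in force, Theorem \ref{main} therefore covers two further cases.
\begin{itemize}
\item The extreme point sampling of \cite[Theorem 8]{yee} has compact
$\WWW$ and moves $W^a$ by at most $\delta^{(n)}$, just as (S2) does.
\item Compactness can be dropped from (S1), a case left open in
\cite{yee}, when the sample is the first $n$ terms of one independent
sequence. The empirical laws converge weakly almost surely
\cite{varadarajan}. For the countably many $a,p',z$ in \eqref{ui},
$Y=b(p',f(W^a,z))$ is integrable. The strong law for
$Y\mathbf 1(Y>N)$, $N\in\NN$, and the bound $|v_j|\le Mb$ then give
\eqref{ui} almost surely.
\end{itemize}

For the usual schemes, Lemma \ref{lemScheme} is easier still and needs
neither Assumption \ref{a6}(iii) nor Lemma \ref{lemClassical}(c).
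\begin{itemize}
\item If $\cS_mh=h$ on $\GGG^{(m)}$, the lemma is immediate, even without
linearity. This includes the maximum of tangents used in \cite{hinz,yee}.
For such a scheme, the proof of Theorem \ref{main} applies to any sequence
of fixed points that is bounded in $\fC_b$.
\item If $\cS_m$ is monotone, argue as in Korovkin's theorem. Let $\ell_j$
be a tangent of $h_j$ at $z\in\GGG$ and let $H_N=\sup_{j\ge N}h_j$, a
finite convex function. Then
$\cS_{m_j}\ell_j(z)\le\cS_{m_j}h_j(z)\le\cS_{m_j}H_N(z)$ for $j\ge N$. The
$\ell_j$ have bounded coefficients, so the left side tends to $h(z)$ by
Assumption \ref{a5}. The right side tends to $H_N(z)$, which decreases to
$h(z)$.
\end{itemize}

\section{Counterexamples}\label{secExamples}

Each example below satisfies Assumptions 1--6 of \cite{yee} as printed,
omits just one part of the repair, and has unique fixed points that fail
to converge to $v^*$. The sets $\PPP$, $\AAA$ and $\WWW$ are singletons,
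so sampling is exact. The fixed point is written $v_m$, for $m\ge1$.

\subsection{A bound on $\|\cS_mb\|_b$ is not enough}

Let $\ZZZ=\RR$, $f(w,z)=z$, $r(z)=|z|$, $b(z)=\cosh(z/2)$, $c_b=1$ and
$\beta=1/2$. Put
$$
\cS_mg(z)=g(z+1/m)+J_m(g),
$$
where $J_m(g)$ is the jump of $g'$ at $-1/m$. For convex $g$ these jumps
are summable, so Assumption \ref{a5} holds. So do parts (i) and (iii) of
Assumption \ref{a6}, and $\beta c_b\|\cS_mb\|_b\le\sqrt e/2<1$. Iterating
the fixed point equation gives
$$
v_m(z)=\sum_{i\ge1}2^{1-i}|z+i/m|+J_m(v_m),
$$
and hence $J_m(v_m)=2$. Thus $v_m(z)\to2|z|+2$, whereas $v^*(z)=2|z|$.

\subsection{The contraction must be uniform}

Let $\ZZZ=(0,\infty)$, $f(w,z)=3z/2$, $r(z)=b(z)=z^2$, $c_b=9/4$ and
$\beta=1/3$. Let $I_mg$ equal $g$ on $(0,3^m]$ and interpolate $g$
linearly between the points $3^k$, $k\ge m$. Put
$$
\cS_mg=(1-4^{-m})I_mg+4^{-m}g .
$$
This scheme is monotone and satisfies Assumption \ref{a5} and parts (i)
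and (iii) of Assumption \ref{a6}. The maximum of $I_mb/b$ is $4/3$, so the
operator norm $\lambda_m$ of $\cS_m$ has
$\beta c_b\lambda_m=1-4^{-m-1}<1$. Thus $v_m$ exists, and it is convex and
nonnegative.

Let $x_k=\frac32\,3^k=\frac34\,3^k+\frac14\,3^{k+1}$ and
$\mu=\inf_{k\ge m}v_m(x_k)/x_k^2$. For $k\ge m$,
$$
v_m(x_k)\ge x_k^2+\tfrac13(1-4^{-m})
\bigl(\tfrac34v_m(x_k)+\tfrac14v_m(x_{k+1})\bigr)
\ge x_k^2\bigl(1+(1-4^{-m})\mu\bigr),
$$
so $\mu\ge4^m$. Since $\cS_mh\ge h$ for convex $h$, also
$(v_m/b)(z)\ge\frac34(v_m/b)(3z/2)$. At most $3m$ divisions by $3/2$ bring
$x_m$ into $[1,3/2]$. Therefore
$$
\max_{[1,3/2]}v_m\ge(3/4)^{3m}4^m=(27/16)^m\to\infty .
$$

\subsection{Part (iii) cannot be dropped}

Let $\ZZZ=\RR$, $f(w,z)=z$, $r(z)=z^+$, $c_b=1$ and $\beta=1/8$. For
$i\ge1$ put $e_i(z)=i!\,(z-i+1)^+$ and
$s_m(i)=(-1)^{\lfloor i/2^m\rfloor}$. With $\operatorname{LIM}$ a Banach
limit, define
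$$
b=1+\sum_{i\ge1}e_i,\qquad k_m=\sum_{i:\,s_m(i)=-1}e_i,\qquad
L_m(g)=\operatorname*{LIM}_{i}\frac{s_m(i)g(i)}{b(i)}\quad(g\in\fB_b).
$$
The $s_m$ are orthonormal for $\operatorname{LIM}$, so $L_m(g)\to0$ by
Bessel's inequality. Extend the $L_m$ to $\fD$ through one fixed linear
projection onto $\fD\cap\fB_b$, and put
$$
\cS_mg=g+\bigl(g(-1)-2g(0)+g(1)\bigr)k_m+L_m(g).
$$
The convex function $k_m$ vanishes for $z\le2^m-1$, so Assumption \ref{a5}
holds. Parts (i) and (ii) of Assumption \ref{a6} hold with $\lambda=7$.
Since $e_i(i)/b(i)\to1$, one has $L_m(k_m)=-\frac12$. Hence $\cS_m1=1$,
$\cS_mr=r+k_m$ and $\cS_mk_m=k_m-\frac12$, and substitution shows that
$$
v_m=\tfrac87r+\tfrac{64}{49}k_m-\tfrac{32}{343}.
$$
This tends to $v^*-\frac{32}{343}$.

\section{Final thoughts}\label{secFinal}

Convexity turns a bound on the fixed points into compactness, and it turns
convergence on the grid into uniform convergence on compact sets. The
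contraction property of the modified operators serves only to produce the
fixed points and their common bound. Like the original argument, this one
gives no rate of convergence.

\end{document}
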